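# Rank conditions for controllability in law of linear mean-field dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear mean-field stochastic differential equations with constant coefficients, a scalar Brownian motion and square-integrable controls. Following Goreac, Li and Zhang, such a system is exactly terminal controllable to normal laws (ETCNL) if every normal law, degenerate or not, is reached from some deterministic initial state. These authors gave a necessary condition and a stronger sufficient one when three of the eight coefficient matrices vanish. We give a necessary and sufficient algebraic condition with no assumption on the eight matrices. It does not depend on the time horizon. We also characterize the systems that reach every law with finite second moment, and we solve both problems when these laws must be reached from every initial state.

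## 1 Introduction

Let $W$ be a scalar Brownian motion on $(\Omega,\mathcal F,\mathbb P)$. Let $\mathbb F=(\mathcal F_t)_{t\ge0}$ be the augmented filtration generated by $W$ and by a $\sigma$-field $\mathcal F_0$ independent of $W$, which may be trivial. We consider
$$
\begin{aligned}
dX(t)={}&\big(A_1X(t)+A_2\mathbb E[X(t)]+B_1u(t)+B_2\mathbb E[u(t)]\big)dt\\
&+\big(C_1X(t)+C_2\mathbb E[X(t)]+D_1u(t)+D_2\mathbb E[u(t)]\big)dW(t),\qquad X(0)=x\in\mathbb R^d,
\end{aligned}\tag{1.1}
$$
where $A_j,C_j\in\mathbb R^{d\times d}$ and $B_j,D_j\in\mathbb R^{d\times n}$. Controls are progressively measurable and square integrable on $\Omega\times[0,T]$. We write $\bar A=A_1+A_2$, and define $\bar B,\bar C,\bar D$ likewise.

Reaching every square-integrable random variable requires $\operatorname{Rank}D_1=\operatorname{Rank}\bar D=d$. For systems that fail this test, Goreac, Li and Zhang [8] proposed to prescribe only the law of $X(T)$, and introduced ETCNL. Their Theorem 5.2 treats the case $B_1=C_1=D_1=0$. It states that $\operatorname{Rank}D_2=d$ is sufficient and that, if $\operatorname{Range}C_2\subset\operatorname{Range}D_2$, the condition
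$$
\operatorname{Rank}[D_2,\ A_1D_2,\ \dots,\ A_1^{d-1}D_2]=d\tag{1.2}
$$
is necessary. The necessity of $\operatorname{Rank}D_2=d$ is announced in the introduction of [8], but is proved there only for $d=1$ and in a commuting case. We answer the following questions for the full system (1.1).

**Q1.** Which systems are ETCNL?

**Q2.** Which systems reach every law with finite second moment?

**Q3.** What changes when these laws must be reached from every initial state? For normal laws, this is suggested in [8, Remark 5.1].

### 1.1 State of the art

Exact terminal controllability of stochastic systems goes back to Peng [11]. In the mean-field setting, the conditions on $D_1$ and $\bar D$ come from Goreac [7]. Their necessity was completed in [8] under restrictions on the coefficients, and by An, Gao and Wang [1] in general. When they hold, Gramian, Kalman and Hautus criteria for exact controllability are given by Yu [15] and by Sun, Yuan and Zuo [14].

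Without mean-field terms, approximate controllability was characterized through invariant subspaces by Buckdahn, Quincampoix and Tessitore [3] and by Goreac [6]. Lü and Wang [10] recently proved that the same condition characterizes exact null controllability, with a polynomial cost in small time. The subspace $\mathcal R$ below is the orthogonal complement of their obstruction space.

Steering between positive definite covariances is studied by Chen, Georgiou and Pavon [4] for additive noise, and by Liu and Tsiotras [9] for multiplicative noise. ETCNL also includes singular covariances, which are the source of the obstructions found here. We know of no earlier criterion for ETCNL beyond [8].

### 1.2 Structure of the paper and main contributions

Set $\mathcal D=\operatorname{Range}D_1$ and $\bar{\mathcal D}=\operatorname{Range}\bar D$, and define
$$
\mathcal R_0=\{0\},\qquad \mathcal R_{k+1}=\{A_1y+B_1w:\ y\in\mathcal R_k,\ w\in\mathbb R^n,\ C_1y+D_1w\in\mathcal R_k\},\qquad \mathcal R=\mathcal R_d .
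$$
The sequence increases, so it is stationary from $k=d$ on. We use two range conditions:

**(H1)** $\operatorname{Range}\bar C\subset\bar{\mathcal D}$.

**(H2$_c$)** $\operatorname{Range}(C_1-cI)\subset\mathcal D$, where $c\in\mathbb R$.

Section 2 reduces the system and proves two steering lemmas. Section 3 contains the main result, Theorem 3.1: ETCNL holds if and only if (H1) holds together with one of the following.

**(a)** (H2$_c$) holds for some $c\in\mathbb R$, and $\mathcal R+\mathcal D=\mathbb R^d$.

**(b)** (H2$_0$) holds, and $\mathcal R+\bar{\mathcal D}=\mathbb R^d$.

Section 4 shows that all laws with finite second moment are reachable if and only if (H1) and (a) hold with $c=0$. Section 5 answers Q3 by adding one Kalman condition, and compares the notions.

In the setting of [8], the state is a Gaussian process and it suffices to follow its covariance. This is no longer so for (1.1). Necessity rests on a uniqueness property for a backward SDE (BSDE) with a singular coefficient. The property holds for Gaussian terminal data but fails for general square-integrable data. Sufficiency in (a) requires producing an exactly normal law in the presence of a multiplicative noise that the control may be unable to cancel.

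## 2 Preliminaries

We fix $T>0$. The norm of $\mathbb L^p(\Omega)$ is $\|\cdot\|_p$, the transpose is $^*$, and $D^{-1}S$ is the preimage of a subspace $S$. A process is *centered* if its expectation vanishes for almost every $t$. We let $\mathcal F^s_t$ be generated by the increments of $W$ on $[s,t]$. The constant $\kappa$ may change from line to line, but never depends on the running parameters $h,k,\lambda,p$.

**Definition 2.1.** A law $\mu$ is *reachable from $x$* if $\mathbb P_{X(T)}=\mu$ for some control. System (1.1) is *ETCNL* if every $\mathcal N(\alpha,\Sigma)$, with $\alpha\in\mathbb R^d$ and $\Sigma$ positive semidefinite, is reachable from some $x\in\mathbb R^d$. It is *exactly terminal controllable in law (ETCL)* if the same holds for every $\mu\in\mathcal P_2(\mathbb R^d)$.

We use three classical facts.

1. Let $dR=\beta\,dt+\rho\,dW$ with $\beta,\rho$ square integrable and $R(s)=0$. Then $R(t)+\int_t^s\rho\,dW=-\int_t^s\beta\,dr$, and therefore
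$$
\mathbb E|R(t)|^2+\mathbb E\int_t^s|\rho|^2dr\le(s-t)\,\mathbb E\int_t^s|\beta|^2dr,\qquad t\le s.\tag{2.1}
$$
Its use as an obstruction to controllability follows Peng [11]; see also [1, 8].

2. A linear BSDE with bounded coefficients and terminal value $\xi\in\mathbb L^p$, $p\ge2$, has a unique square-integrable solution $(Y,Z)$. Moreover, $\mathbb E\sup|Y|^p+\mathbb E(\int|Z|^2dt)^{p/2}$ is at most a constant times $\mathbb E|\xi|^p$. The constant depends only on $p$, $T$ and the bounds on the coefficients [2, 5].

3. If $\Gamma$ is an integrable random vector on an atomless probability space, there is a random sign $\sigma\in\{-1,1\}$ with $\mathbb E[\sigma\Gamma]=0$. This follows from Lyapunov's convexity theorem [12, Theorem 5.5].

### 2.1 The reduced system

Put $m=\mathbb E[X]$ and $Y=X-m$.

**Lemma 2.1.** *If (1.1) is ETCNL, then (H1) holds, and (H2$_c$) holds for some $c$.*

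*Proof.* The diffusion coefficient of $X$ is
$$
\rho=C_1Y+D_1(u-\mathbb E[u])+\bar Cm+\bar D\,\mathbb E[u].
$$
Suppose $X(T)=\alpha$ is deterministic. By (2.1), $\mathbb E\int_{T-h}^T|\rho|^2dt=o(h)$. Since $|\mathbb E[\rho(t)]|\ge\operatorname{dist}(\bar Cm(t),\bar{\mathcal D})$ and $m$ is continuous, we get $\bar C\alpha\in\bar{\mathcal D}$. As $\alpha$ is arbitrary, (H1) follows.

Next, suppose $X(T)=\gamma a$ with $\gamma$ standard normal, and let $\ell\perp\mathcal D+\mathbb Ra$. Applying (2.1) to $\ell^*X$ gives $\mathbb E\int_{T-h}^T|\ell^*\rho|^2dt=o(h)$. On the other hand,
$$
\operatorname{Var}(\ell^*\rho(t))=\mathbb E|\ell^*C_1Y(t)|^2\longrightarrow|\ell^*C_1a|^2\quad\text{as }t\uparrow T .
$$
Hence $C_1a\in\mathcal D+\mathbb Ra$ for every $a$. Thus $C_1$ preserves $\mathcal D$, and every nonzero vector of $\mathbb R^d/\mathcal D$ is an eigenvector of the induced map. That map is therefore a multiple $c$ of the identity. ∎

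For the rest of this section, assume (H1) and (H2$_c$). Write
$$
\bar C=\bar DL,\qquad C_1=cI+D_1K,\qquad \bar F=\bar A-\bar BL,\qquad F=A_1-B_1K .
$$
With $v=\mathbb E[u]+Lm$, $w=u-\mathbb E[u]+KY$ and $g=\bar Dv$, system (1.1) becomes
$$
\dot m=\bar Fm+\bar Bv,\qquad m(0)=x,\tag{2.2}
$$
$$
dY=(FY+B_1w)\,dt+(cY+D_1w+g)\,dW,\qquad Y(0)=0.\tag{2.3}
$$
Conversely, any deterministic $v$ and centered $w$, both square integrable, come from the control $u=v-Lm+w-KY$. For a given $v$, the choice of $x$ places $m(T)$ anywhere. So Q1 and Q2 ask which centered laws $Y(T)$ can have, when $w$ is centered and $g\in\mathbb L^2(0,T;\bar{\mathcal D})$ is deterministic.

The recursion now reads $\mathcal R_{k+1}=F\mathcal R_k+B_1D_1^{-1}\mathcal R_k$. In particular, $F\mathcal R\subset\mathcal R$ and $B_1D_1^{-1}\mathcal R\subset\mathcal R$. Let $P:\mathbb R^d\to\mathbb R^q$ be onto with kernel $\mathcal R$. Then $PF=\hat FP$ and $PB_1=HPD_1$ for some matrices $\hat F,H$. With $\hat Y=PY$, $z=PD_1w$ and $\hat g=Pg$, we obtain
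$$
d\hat Y=(\hat F\hat Y+Hz)\,dt+(c\hat Y+z+\hat g)\,dW.\tag{2.4}
$$
If $\mathcal R+\mathcal D=\mathbb R^d$, then $PD_1$ has a right inverse $(PD_1)^+$. In that case every solution of the BSDE
$$
d\hat Y=\big(\hat F\hat Y+H(Z-c\hat Y)\big)dt+Z\,dW\tag{2.5}
$$
solves (2.4) with $g=0$ and $w=(PD_1)^+(Z-c\hat Y)$.

### 2.2 Two steering lemmas

Here $g=0$, equation (2.3) may start from any time and state, and $w$ need not be centered. Put
$$
\mathcal E(s,t)=\exp\big(c(W(t)-W(s))-c^2(t-s)/2\big).
$$
When $w=0$, we have $Y(t)=\mathcal E(s,t)e^{(t-s)F}Y(s)$.

The first lemma is a version, on $\mathcal R$, of the null controllability theorem of Lü and Wang [10]. Under (H2$_c$) it has a short proof.

**Lemma 2.2.** *There are $\kappa$ and an integer $N\ge0$ with the following property. For $0\le s<t\le T$, there is an $\mathcal F^s_\cdot$-adapted matrix process $\Xi$ with $\mathbb E\int_s^t|\Xi|^2dr\le\kappa(t-s)^{-2N}$ such that, for each $\mathcal R$-valued $y\in\mathbb L^2_{\mathcal F_s}$, the control $\Xi y$ steers $Y(s)=y$ to $Y(t)=0$.*

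*Proof.* Let $S_0=\{0\}$, and let $S_{k+1}$ be the smallest $F$-invariant subspace containing $B_1D_1^{-1}S_k$. This sequence increases and $\mathcal R_k\subset S_k\subset\mathcal R$, so $S_d=\mathcal R$. We prove the statement on $S_k$ by induction. By linearity and independence, it suffices to treat deterministic $y$.

Let $y\in S_{k+1}$ and $h=t-s$. By Kalman's theory, a deterministic control $\omega$ with values in $D_1^{-1}S_k$ steers $\dot y=Fy+B_1\omega$ from $y$ to $0$ on $[s,s+h/2]$. It can be chosen linear in $y$, with norm bounded by a constant times a negative power of $h$ times $|y|$ [13].

Take $w=\mathcal E(s,\cdot)\omega$ on this interval. Then $\tilde Y=Y/\mathcal E(s,\cdot)$ satisfies
$$
d\tilde Y=(F\tilde Y+B_1\omega)\,dr+D_1\omega\,(dW-c\,dr).
$$
Since $D_1\omega\in S_k$ and $FS_k\subset S_k$, we get $Y(s+h/2)\in S_k$. Its second moment is polynomially bounded in $1/h$. The induction hypothesis on $[s+h/2,t]$ completes the proof. ∎

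We shall use the lemma in the following form. If $\eta\in\mathbb L^2_{\mathcal F_s}$ and $Y(s)-\eta\in\mathcal R$, then
$$
w=\Xi\,(Y(s)-\eta)\ \text{ on }[s,T]\quad\text{gives}\quad Y(T)=\mathcal E(s,T)e^{(T-s)F}\eta.\tag{2.6}
$$
By independence, this control is centered whenever $Y(s)-\eta$ is.

**Lemma 2.3.** *Assume $\mathcal R+\mathcal D=\mathbb R^d$. For $0\le s<t\le T$, there are an $\mathcal F^s_t$-measurable sign $\sigma$ and an $\mathcal F^s_\cdot$-adapted matrix process $\Lambda$ with the following property. For every $\eta\in\mathbb L^2_{\mathcal F_s}$, the control $\Lambda\eta$ steers $Y(s)=0$ to $Y(t)\in\sigma\eta+\mathcal R$. Moreover, $\mathbb E\int_s^t|\Lambda|^2dr\le\kappa$, uniformly in $s,t$.*

*Proof.* For a scalar $\theta\in\mathbb L^2(\mathcal F^s_t)$, solve (2.5) on $[s,t]$, column by column, with terminal value $\theta P$. The value at time $s$ is deterministic, and depends linearly and continuously on $\theta$. It thus equals $\mathbb E[\theta\Gamma]$ for a square-integrable, $\mathcal F^s_t$-measurable matrix $\Gamma$. Choose a sign $\theta=\sigma$ for which it vanishes, and set $\Lambda=(PD_1)^+(Z-c\hat Y)$. The bound is the BSDE estimate. ∎

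## 3 Q1. Exact terminal controllability to normal laws

**Theorem 3.1.** *Let $T>0$. System (1.1) is ETCNL if and only if $\operatorname{Range}(C_1+C_2)\subset\bar{\mathcal D}$ and at least one of the following holds:*

*(a) $\operatorname{Range}(C_1-cI)\subset\mathcal D$ for some $c\in\mathbb R$, and $\mathcal R+\mathcal D=\mathbb R^d$;*

*(b) $\operatorname{Range}C_1\subset\mathcal D$, and $\mathcal R+\bar{\mathcal D}=\mathbb R^d$.*

*In particular, ETCNL does not depend on $T$.*

When $C_1=D_1=0$, the space $\mathcal R$ is the Kalman subspace of $(A_1,B_1)$, which gives the following.

**Corollary 3.2.** *If $C_1=D_1=0$, then (1.1) is ETCNL if and only if*
$$
\operatorname{Range}C_2\subset\operatorname{Range}D_2\quad\text{and}\quad\operatorname{Rank}[D_2,\ B_1,\ A_1B_1,\ \dots,\ A_1^{d-1}B_1]=d .
$$
*If also $B_1=0$, as in [8, Theorem 5.2], then ETCNL is equivalent to $\operatorname{Rank}D_2=d$. In particular, (1.2) is not sufficient when $d\ge2$.*

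### 3.1 Which laws can be reached on a line?

The necessity part of Theorem 3.1 will follow from the next result.

**Proposition 3.3.** *Assume (H1), (H2$_c$) and $\mathcal R+\mathcal D\ne\mathbb R^d$. Lebesgue-almost every $a\in\mathbb R^d$ has the following property. Suppose that a solution of (2.3), with $w$ centered, satisfies $Y(T)=\gamma a$, where $\gamma$ is not a.s. zero and $\|\gamma\|_p=o(p)$ as $p\to\infty$. Then $c=0$, $a\in\mathcal R+\bar{\mathcal D}$, and $\gamma$ is normal.*

*Proof.* **Step 1: choice of $a$.** Take $\ell\in\mathbb R^q\setminus\{0\}$ with $\ell^*PD_1=0$, so that $\ell^*z=0$. For $t\in\mathbb R$, put
$$
b(t)=e^{-(T-t)\hat F}Pa,\qquad f(t)=\ell^*b(t).
$$
We require that $f(T)\neq0$ and that, at each zero $s$ of $f$:

(i) $f'(s)\ne0$;

(ii) either $\ell^*Hb(s)\neq0$, or $\ell^*H$ vanishes on $\ell^\perp$.

These requirements hold for almost every $a$. Indeed, if $\ell^*\hat F$ is a multiple of $\ell^*$ and $f(T)\neq0$, then $f$ has no zero. Otherwise, a failure of (i) or (ii) puts $Pa$ in $\bigcup_s e^{(T-s)\hat F}E$, where $E$ is one of at most two fixed subspaces of codimension $2$. Such a union is a smooth image of $\mathbb R^{q-1}$, hence a null set.

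The variable $\gamma$ is centered, because $Y$ is. Write $\gamma_t=\mathbb E[\gamma|\mathcal F_t]=\gamma_0+\int_0^t\zeta\,dW$, and set
$$
\phi=\mathbb E[\zeta],\qquad \eta(t)=\zeta(t)-\phi(t)-c\gamma_t,\qquad R(t)=\hat Y(t)-\gamma_tb(t).
$$
Then $R$ is centered, $R(T)=0$, and
$$
dR=(\hat FR+Hz)\,dt+\rho\,dW,\qquad \rho=c\hat Y+z+\hat g-\zeta b .
$$
With $\tilde\rho=\rho-\mathbb E[\rho]$, we have
$$
\mathbb E[\rho]=\hat g-\phi b,\qquad z=\tilde\rho-cR+\eta b,\qquad f\eta=-\ell^*(\tilde\rho-cR).\tag{3.1}
$$
In Steps 2 to 4, we assume $R(s)=0$ for some $s\in(0,T]$, and show that $R=0$ on an interval $[s-h,s]$.

**Step 2: the case $f(s)\ne0$.** Put
$$
e(h)=\mathbb E\int_{s-h}^s\eta^2dt,\qquad S(h)=\sup_{t\in[s-h,s]}\mathbb E|R(t)|^2+\mathbb E\int_{s-h}^s|\rho|^2dt .
$$
By (2.1) and the formula for $z$, we have $S(h)\le\kappa h\,(S(h)+e(h))$. So, whatever the value of $f(s)$,
$$
S(h)\le\kappa h\,e(h)\quad\text{for small }h.\tag{3.2}
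$$
If $f(s)\neq0$, the last identity in (3.1) gives $e(h)\le\kappa S(h)$. Hence $e(h)=S(h)=0$ for small $h$.

**Step 3: the case where $c=0$, $f(s)=0$ and $\ell^*H$ vanishes on $\ell^\perp$.** The drift of $\ell^*R$ is now $\ell^*\hat FR$. By (3.1), (2.1) and (3.2),
$$
\mathbb E\int_{s-h}^sf^2\eta^2dt\le\mathbb E\int_{s-h}^s|\ell^*\rho|^2dt\le\kappa h^2S(h)\le\kappa h^3e(h).
$$
By (i), $|f|\ge h/\kappa$ on $[s-h,s-h/2]$. Thus $e(h)-e(h/2)\le\kappa h\,e(h)$ for all small $h$. Summing this inequality over $h,h/2,h/4,\dots$ gives $e(h)\le2\kappa h\,e(h)$. Again, $e(h)=S(h)=0$ for small $h$.

**Step 4: the case where $c=0$, $f(s)=0$ and $\ell^*Hb(s)\ne0$.** Consider the smooth matrix function
$$
M(t)=f(t)H-Hb(t)\ell^* .
$$
The matrix $M(s)$ has rank one and nonzero trace, so it has a simple nonzero eigenvalue. Choose $h\in(0,s)$ so small that, on $[s-2h,s]$, we have $|f(t)|\ge(s-t)/\kappa$ and this eigenvalue continues as a simple real eigenvalue $\nu(t)$. Its spectral projector $\Pi(t)$ is smooth and has rank one.

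Since $(I-\Pi(s))M(s)=0$, the matrix $G_0=(I-\Pi)M/f$ is bounded on $[s-2h,s)$. On this interval, $G=M/f$ and $\beta=\nu/f$ satisfy
$$
Gb=0,\qquad G=H\text{ on }\ell^\perp,\qquad \Pi G=\beta\Pi,\qquad (I-\Pi)G=G_0(I-\Pi),\qquad|\beta(t)|\le\frac{\kappa}{s-t}.\tag{3.3}
$$

We remove the singularity by a shift in time. For $0<\lambda<\min(h,1/4)$ and $t\in[s-h,s]$, write $b_\lambda(t)=b(t-\lambda)$, and define $G_\lambda,\Pi_\lambda,\beta_\lambda$ in the same way. The process $R_\lambda(t)=\hat Y(t)-\gamma_tb_\lambda(t)$ is centered. Its drift is $\hat FR_\lambda+Hz$, and its diffusion coefficient is $\rho_\lambda=z+\hat g-\zeta b_\lambda$. By (3.3),
$$
G_\lambda\rho_\lambda=Hz+G_\lambda\hat g .
$$
Let $r$ be the deterministic solution of $\dot r=\hat Fr+G_\lambda\hat g$ with $r(s)=0$, and put $Q=R_\lambda+r$. Then $R_\lambda=Q-\mathbb E[Q]$, and
$$
dQ=(\hat FQ+G_\lambda\rho_\lambda)\,dt+\rho_\lambda\,dW,\qquad Q(s)=\gamma_s\big(b(s)-b(s-\lambda)\big).
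$$
For fixed $\lambda$, this BSDE has bounded coefficients and a terminal value in every $\mathbb L^p$. The stochastic integrals in the following uses of Itô's formula are therefore true martingales.

Put $Q_1=\Pi_\lambda Q$, $Q_2=Q-Q_1$, $\rho_1=\Pi_\lambda\rho_\lambda$ and $\rho_2=\rho_\lambda-\rho_1$. By (3.3),
$$
dQ_1=(\beta_\lambda\rho_1+j_1)\,dt+\rho_1\,dW,\qquad dQ_2=j_2\,dt+\rho_2\,dW,
$$
where $|j_1|\le\kappa|Q|$ and $|j_2|\le\kappa(|Q|+|\rho_2|)$, uniformly in $\lambda$.

Let $p\ge4$ and $\Psi=|Q_1|^p+|Q_2|^p$. Note that $|Q_i|^{p-1}|Q|\le2\Psi$. The vectors $Q_1$ and $\rho_1$ lie on the same line. Hence the drift of $|Q_1|^p$ is at least
$$
\frac{p(p-1)}2|Q_1|^{p-2}|\rho_1|^2-p|\beta_\lambda||Q_1|^{p-1}|\rho_1|-\kappa p\Psi\ \ge\ -\frac{p\,\beta_\lambda^2}{2(p-1)}|Q_1|^p-\kappa p\Psi .
$$
The drift of $|Q_2|^p$ is at least
$$
\frac p2|Q_2|^{p-2}|\rho_2|^2-\kappa p|Q_2|^{p-1}|\rho_2|-\kappa p\Psi\ \ge\ -\kappa p\Psi .
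$$
Consequently,
$$
\mathbb E[\Psi(t)]\le\mathbb E[\Psi(s)]+\int_t^s\big(\kappa p+\beta_\lambda^2(\tau)\big)\mathbb E[\Psi(\tau)]\,d\tau .
$$
The singular term $\beta_\lambda^2$ is not multiplied by $p$, and $\int_{s-h}^s\beta_\lambda^2d\tau\le\kappa/\lambda$. Gronwall's inequality, followed by a $p$-th root, yields
$$
\|Q(t)\|_p\le\kappa e^{\kappa/(p\lambda)}\|Q(s)\|_p\le\kappa e^{\kappa/(p\lambda)}\lambda\|\gamma\|_p .
$$
Take $p=1/\lambda$. Then $\|R_\lambda(t)\|_2\le\kappa\|\gamma\|_p/p$, which tends to $0$ as $\lambda\downarrow0$. Since $R_\lambda(t)\to R(t)$ in $\mathbb L^2$, we obtain $R=0$ on $[s-h,s]$.

**Step 5: proof that $c=0$.** Step 2 with $s=T$ gives $\eta=0$ near $T$, that is,
$$
d\gamma_t=(c\gamma_t+\phi(t))\,dW(t).
$$
For $t<T$ close to $T$, we thus have $\gamma=\mathcal E(t,T)\gamma_t+\gamma'$, where $\gamma'$ is $\mathcal F^t_T$-measurable. As $\gamma_t$ is centered and independent of $\mathcal F^t_T$, we have $\gamma'=\mathbb E[\gamma|\mathcal F^t_T]$. Therefore
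$$
e^{(p-1)c^2(T-t)/2}\|\gamma_t\|_p=\|\mathcal E(t,T)\gamma_t\|_p\le2\|\gamma\|_p=o(p).
$$
If $c\ne0$, letting $p\to\infty$ gives $\gamma_t=0$, and letting $t\uparrow T$ gives $\gamma=0$. This is excluded, so $c=0$.

**Step 6: conclusion.** Let $s_0$ be the infimum of the $s\in[0,T]$ such that $R=0$ on $[s,T]$. By continuity, $R(s_0)=0$. Steps 2 to 4 cover all cases and force $s_0=0$. Hence $R=0$, $\rho=0$ and $\gamma_0=0$.

Since $f$ has finitely many zeros in $[0,T]$, (3.1) gives $\zeta=\phi$ and $\hat g=\phi b$. Thus $\gamma=\int_0^T\phi\,dW$ is normal. Moreover, $\phi\neq0$ on a set of positive measure, and on that set $b(t)\in P\bar{\mathcal D}$. By analyticity, $Pa=b(T)\in P\bar{\mathcal D}$, which means $a\in\mathcal R+\bar{\mathcal D}$. ∎

### 3.2 Normal laws in the presence of multiplicative noise

Assume (H1) and (H2$_c$), and let $N$ be the integer of Lemma 2.2. Put $h_k=2^{-k-1}T$ and $t_k=T-h_k$ for $k\ge0$. As Borel functions of $W(T/4)$, we construct mutually independent variables $\Theta,U_0,U_1,\dots$, where $\Theta$ is uniform on the unit sphere of $\mathbb R^d$ and each $U_k$ is uniform on $[0,1]$. For $t\ge t_0$, let $\mathcal H_t$ be generated by all the $U_k$ and by $\mathcal F^{t_0}_t$.

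**Lemma 3.4.** *There are $\mathcal H_{t_k}$-measurable real variables $\delta_k$ with $\|\delta_k\|_2\le\kappa h_k^{N+1}$ such that*
$$
\varrho=\sum_{k\ge0}\mathcal E(t_k,T)\,\delta_k
$$
*has the law $\chi_d$ of the norm of a standard normal vector in $\mathbb R^d$.*

*Proof.* If $c=0$, take for $\delta_0$ a function of $U_0$ with law $\chi_d$, and set $\delta_k=0$ for $k\ge1$. Now let $c\ne0$.

The logarithm of a $\chi_d$ variable has a density $\varphi(x)$ proportional to $\exp(xd-e^{2x}/2)$, which is a Schwartz function. Convolution with the law of $\log\mathcal E(t,t+h)$ defines a contraction semigroup $S_h$ on $\mathbb L^1(\mathbb R)$, with generator $\mathcal L=\frac{c^2}2(\partial_x^2+\partial_x)$. By induction, $\mathcal L^j\varphi/\varphi$ is a polynomial of degree at most $2j$ in $e^{2x}$.

We invert $S_h$ approximately. With $J=4(N+1)$ and $0<h\le T$, set
$$
\psi_h=\sum_{j<J}\frac{(-h)^j}{j!}\mathcal L^j\varphi .
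$$
Then $\int\psi_h\,dx=1$ and
$$
(\partial_h+\mathcal L)\psi_h=\frac{(-h)^{J-1}}{(J-1)!}\mathcal L^J\varphi .
$$
Integrating $\frac d{d\tau}S_{\tau-h/2}\psi_\tau$ over $[h/2,h]$ gives $\|S_{h/2}\psi_h-\psi_{h/2}\|_{\mathbb L^1}\le\kappa h^J$.

For small $h$, the function $\psi_h$ is positive where $e^{2x}\le h^{-1/4}$. Everywhere, $|\psi_h|\le\kappa(1+e^{2x})^{2J}\varphi$. Since $e^{2x}$ has moments of all orders under $\varphi$, it follows that $\|\psi_h^-\|_{\mathbb L^1}\le\kappa h^J$. The probability densities $\varphi_h=\psi_h^+/\|\psi_h^+\|_{\mathbb L^1}$ therefore satisfy
$$
\|S_{h/2}\varphi_h-\varphi_{h/2}\|_{\mathbb L^1}\le\kappa h^J,\qquad \sup_h\int e^{4x}\varphi_h\,dx<\infty,\qquad \varphi_h\to\varphi\ \text{in }\mathbb L^1\text{ as }h\downarrow0 .
$$

Let $x_0$ be a function of $U_0$ with density $\varphi_{h_0}$. Suppose that $x_k$ has density $\varphi_{h_k}$ and depends only on $U_0,\dots,U_k$ and $\mathcal F^{t_0}_{t_k}$. Then $x_k'=x_k+\log\mathcal E(t_k,t_{k+1})$ has density $S_{h_k/2}\varphi_{h_k}$. By maximal coupling, there is a function $x_{k+1}$ of $(x_k',U_{k+1})$ with density $\varphi_{h_{k+1}}$ such that
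$$
\mathbb P(x_{k+1}\ne x_k')\le\kappa h_k^J .
$$
Put $\delta_0=e^{x_0}$ and $\delta_{k+1}=e^{x_{k+1}}-e^{x_k'}$. Hölder's inequality and the bound on fourth moments give $\|\delta_{k+1}\|_2\le\kappa h_k^{J/4}$. The series defining $\varrho$ thus converges in $\mathbb L^2$. Its partial sums are $\mathcal E(t_k,T)e^{x_k}$, and they converge in law to $\chi_d$. ∎

### 3.3 Proof of Theorem 3.1

**Necessity.** Lemma 2.1 gives (H1) and (H2$_c$). If $\mathcal R+\mathcal D=\mathbb R^d$, then (a) holds. Otherwise, reaching $\mathcal N(0,aa^*)$ means that $Y(T)=\gamma a$ with $\gamma$ standard normal, so that $\|\gamma\|_p=O(\sqrt p)$. By Proposition 3.3, $c=0$ and almost every $a$ lies in $\mathcal R+\bar{\mathcal D}$. This is (b).

**Sufficiency of (b).** By Section 2.1, it suffices to give $Y(T)$ the law $\mathcal N(0,\Sigma)$. As in [8], decompose $\Sigma$ into rank-one matrices to obtain a deterministic step function $a(\cdot)$ with $\int_0^{T/2}aa^*dt=\Sigma$. Put $\xi=\int_0^{T/2}a\,dW$.

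On $[0,T/2]$, take $w=0$ and a bounded $\bar{\mathcal D}$-valued $g$ with $g(t)-e^{-(T-t)F}a(t)\in\mathcal R$. Since $c=0$, the variable $Y(T/2)-e^{-TF/2}\xi$ is centered and lies in $\mathcal R$. On $[T/2,T]$, take $g=0$ and apply (2.6). This gives $Y(T)=\xi$ with a centered control.

**Sufficiency of (a).** Take $g=0$, and let $\varrho$ and $\delta_k$ be as in Lemma 3.4. Fix $y\in\mathbb R^d$.

For each $k$, solve (2.5) on $[t_0,t_k]$ in the filtration $(\mathcal H_t)$, with terminal value $\delta_kPe^{-h_kF}y$. Lift its initial value to $\mathbb R^d$ by a fixed right inverse of $P$. We obtain an $\mathcal H_{t_0}$-measurable initial state and a control for which
$$
Y(t_k)\in\delta_ke^{-h_kF}y+\mathcal R .
$$
The $\mathbb L^2$ norms of the initial state, of the control and of $Y(t_k)$ are at most $\kappa\|\delta_k\|_2$. By (2.6), the control extends to $[t_k,T]$ so that $Y(T)=\mathcal E(t_k,T)\delta_ky$. Its total norm is at most $\kappa h_k^{-N}\|\delta_k\|_2\le\kappa h_k$.

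Summing over $k$, we obtain a state $y_0\in\mathbb L^2(\mathcal H_{t_0})$ and a square-integrable $(\mathcal H_t)$-adapted control $w^0$ that steers $Y(t_0)=y_0$ to $Y(T)=\varrho y$.

Now let $\sigma,\Lambda$ be given by Lemma 2.3 on $[T/4,t_0]$, and let $\Xi$ be given by Lemma 2.2 on $[t_0,T]$. Note that $y_0$ is $\mathcal F_{T/4}$-measurable. Starting from $Y(0)=0$, use
$$
w^y=\begin{cases}0&\text{on }[0,T/4),\\ \Lambda y_0&\text{on }[T/4,t_0),\\ \sigma w^0+\Xi\,(Y(t_0)-\sigma y_0)&\text{on }[t_0,T].\end{cases}
$$
Then $Y(T)=\sigma\varrho y$. The objects $w^y$, $\sigma$ and $\varrho$ depend only on the $U_k$ and on $\mathcal F^{T/4}_T$, so they are jointly independent of $\Theta$.

Finally, with $(e_i)$ the canonical basis, set
$$
w=\sum_{i=1}^d(\Sigma^{1/2}\Theta)_i\,w^{e_i}.
$$
This control is adapted and square integrable. It is centered, because $\mathbb E[\Theta]=0$. It gives $Y(T)=\Sigma^{1/2}\varrho\,\sigma\Theta$. Here $\sigma\Theta$ is uniform on the sphere and independent of $\varrho$, so $Y(T)$ has the law $\mathcal N(0,\Sigma)$. ∎

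## 4 Q2. Exact terminal controllability to arbitrary laws

**Theorem 4.1.** *Let $T>0$. System (1.1) is ETCL if and only if*
$$
\operatorname{Range}(C_1+C_2)\subset\bar{\mathcal D},\qquad \operatorname{Range}C_1\subset\mathcal D,\qquad \mathcal R+\mathcal D=\mathbb R^d .
$$

*Proof.* **Necessity.** Lemma 2.1 gives (H1) and (H2$_c$). For every $a$, the uniform law on $\{-a,a\}$ is reachable. A random sign is bounded and not normal, so Proposition 3.3 forces $\mathcal R+\mathcal D=\mathbb R^d$.

It remains to show that $c=0$ when $\mathcal D\ne\mathbb R^d$. Take a unit vector $\ell\perp\mathcal D$, and reach the uniform law on $\{-\ell,\ell\}$. The centered process $y=\ell^*Y$ has a square-integrable drift and the diffusion coefficient $cy+\ell^*g$, and $y(T)\in\{-1,1\}$. For $t=T-h$, put
$$
\tilde y=y(t)+\int_t^T\big(cy(t)+\ell^*g(\tau)\big)dW(\tau).
$$
The Cauchy–Schwarz inequality and the $\mathbb L^2$-continuity of $y$ give $\mathbb E|y(T)-\tilde y|^2=o(h)$.

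Conditionally on $\mathcal F_t$, the variable $\tilde y$ is normal with variance $V=\int_t^T(cy(t)+\ell^*g)^2d\tau$. When $V>0$, its density is at most $(2\pi V)^{-1/2}$. So it lies at distance at least $\sqrt V/4$ from $\{-1,1\}$ with conditional probability at least $1/2$. Hence
$$
o(h)=\mathbb E|y(T)-\tilde y|^2\ge\frac{\mathbb E[V]}{32}\ge\frac{hc^2\,\mathbb E[y(t)^2]}{32}.
$$
Since $\mathbb E[y(t)^2]\to1$ as $h\downarrow0$, we get $c=0$.

**Sufficiency.** Take $c=0$ and $g=0$, and let $\mu\in\mathcal P_2(\mathbb R^d)$ be centered. Choose times $T/4=s_0<s_1<\cdots$ increasing to $T/2$. Let $\sigma_k,\Lambda_k$ be given by Lemma 2.3 on $[s_{k-1},s_k]$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs built from $W(T/4)$. The products $\theta_k=\varepsilon_k\sigma_k$ are again independent symmetric signs.

Choose a Borel function $\xi$ of $(\theta_k)_{k\ge1}$ with law $\mu$. Its Walsh–Paley martingale expansion is
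$$
\xi=\sum_{k\ge1}\theta_k\eta_k,\qquad \sum_{k\ge1}\mathbb E|\eta_k|^2=\mathbb E|\xi|^2,
$$
where $\eta_k$ is a function of $\theta_1,\dots,\theta_{k-1}$. Set $w=0$ on $[0,s_0)$, and
$$
w=\varepsilon_k\Lambda_k\,e^{-(T-s_k)F}\eta_k\quad\text{on }[s_{k-1},s_k).
$$
The uniform bound in Lemma 2.3 makes $w$ square integrable. It is centered, because $\varepsilon_k$ is independent of $(\Lambda_k,\eta_k)$. By induction,
$$
e^{(T-s_k)F}Y(s_k)\in\sum_{j\le k}\theta_j\eta_j+\mathcal R .
$$
Letting $k\to\infty$ shows that the centered variable $Y(T/2)-e^{-TF/2}\xi$ lies in $\mathcal R$. Applying (2.6) on $[T/2,T]$ gives $Y(T)=\xi$. ∎

## 5 Q3. Controllability in law from every initial state

### 5.1 One more Kalman condition

**Theorem 5.1.** *Let $T>0$. Every normal law (respectively, every law in $\mathcal P_2(\mathbb R^d)$) is reachable from every $x\in\mathbb R^d$ if and only if the conditions of Theorem 3.1 (respectively, Theorem 4.1) hold and*
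$$
\sum_{j=0}^{d-1}(\bar A-\bar BL)^j\,\bar B\,\bar D^{-1}\mathcal R=\mathbb R^d,\tag{5.1}
$$
*where $L$ is any matrix with $\bar DL=\bar C$.*

*Proof.* The terminal conditions are clearly necessary, so we assume them. By linearity, it then suffices to show that (5.1) holds if and only if every $x$ can be steered to $X(T)=0$.

Suppose $X(T)=0$. In (2.4), put $Z=c\hat Y+z+\hat g$. Then $\mathbb E[Z]=\hat g$, $z=Z-\mathbb E[Z]-c\hat Y$ and $\hat Y(T)=0$. Applying (2.1) on successive short intervals gives $\hat Y=0$ and $Z=0$. Hence $\hat g=0$, that is, $v$ takes its values in $\bar D^{-1}\mathcal R$. If this is possible from every $x$, then (2.2) is null controllable with such controls. By Kalman's criterion, this is (5.1).

Conversely, assume (5.1). On $[0,T/2]$, take $w=0$ and steer $m$ from $x$ to $0$ with $v\in\bar D^{-1}\mathcal R$. Then $g\in\mathcal R$, so $Y(T/2)$ is centered and lies in $\mathcal R$. On $[T/2,T]$, take $v=0$ and apply (2.6) with $\eta=0$. ∎

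When $B_1=C_1=D_1=0$, we have $\mathcal R=\{0\}$. All normal laws are then reachable from all initial states exactly when $\operatorname{Rank}D_2=d$ and the pair $(\bar A-B_2L,\ B_2|_{\ker D_2})$ is controllable.

### 5.2 How do the notions compare?

Exact terminal controllability to all square-integrable random variables implies ETCL, which implies ETCNL. Neither implication can be reversed.

**Example 5.1.** The scalar system $dX=u\,dt$ is ETCL, although $D_1=0$. The system $dX=u\,dt+(X-\mathbb E[X])\,dW$ satisfies (H1) and (a) with $c=1$ only. It is therefore ETCNL but not ETCL.

**Example 5.2.** Conditions (a) and (b) cannot be merged into $\mathcal R+\mathcal D+\bar{\mathcal D}=\mathbb R^d$. For
$$
dX_1=(u_1-\mathbb E[u_1])\,dW,\qquad dX_2=\mathbb E[u_2]\,dW,
$$
we have $\mathcal R=\{0\}$, $\mathcal D=\mathbb Re_1$ and $\bar{\mathcal D}=\mathbb Re_2$. This system is not ETCNL.

**Example 5.3.** The moment assumption in Proposition 3.3 cannot be dropped. Consider
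$$
dX_1=-X_2\,dt+u\,dW,\qquad dX_2=(X_1+u)\,dt,\qquad X(0)=0 .
$$
Here $\mathcal R=\{0\}$ and $\mathcal D=\bar{\mathcal D}=\mathbb Re_1$, so the system is not ETCNL for any $T$. Nevertheless, if $T>\pi$, every line $\mathbb Ra$ carries a nontrivial centered reachable law.

To see this, note that the free flow is a rotation. Choose $s\in(T-\pi,T]$ such that it carries $\mathbb Re_1$ at time $s$ to $\mathbb Ra$ at time $T$. Take $s_0\in(0,s)$ with $s-s_0<\pi$. On $[0,s_0]$, use a centered control that is not identically zero.

The process $V(t)=X_1(t)\sin(s-t)+X_2(t)\cos(s-t)$ satisfies
$$
dV=u\,\big(\cos(s-t)\,dt+\sin(s-t)\,dW\big).
$$
On $[s_0,s)$, the feedback $u=-V/\sin(s-t)$ gives
$$
u(t)=-\frac{V(s_0)}{\sin(s-s_0)}\,e^{-(W(t)-W(s_0))-(t-s_0)/2},
$$
which is centered and square integrable. Thus $X_2(s)=V(s)=0$. Moreover, $X(s)$ is not a.s. zero, since otherwise uniqueness for BSDEs would give $u=0$ on $[0,s]$. Taking $u=0$ after time $s$ proves the claim.

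## 6 Conclusions

For constant coefficients, scalar Brownian noise and square-integrable controls, we have characterized exact controllability to all normal laws and to all laws in $\mathcal P_2(\mathbb R^d)$, both from a suitable initial state and from every initial state. Each criterion can be checked by finitely many operations of linear algebra, and none depends on $T$. The constructions use no randomness other than $W$, while the obstructions hold for any independent $\mathcal F_0$. We have not treated several Brownian motions, time-dependent coefficients, or the multidimensional set-valued BSDEs proposed in [8].

## References

[1] M. An, R. Gao, Y. Wang, Minimal norm control problems for linear mean-field control systems, arXiv:2610.17825 (2026).

[2] Ph. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations, *Stochastic Process. Appl.* 108 (2003), 109–129.

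[3] R. Buckdahn, M. Quincampoix, G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications VII*, Chapman & Hall/CRC, 2006.

[4] Y. Chen, T. T. Georgiou, M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, Part II, *IEEE Trans. Automat. Control* 61 (2016), 1170–1180.

[5] N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

[6] D. Goreac, A Kalman-type condition for stochastic approximate controllability, *C. R. Math. Acad. Sci. Paris* 346 (2008), 183–188.

[7] D. Goreac, Controllability properties of linear mean-field stochastic systems, *Stoch. Anal. Appl.* 32 (2014), 280–297.

[8] D. Goreac, J. Li, X. Zhang, Controllability concepts for mean-field dynamics with reduced-rank coefficients, arXiv:2503.14278 (2025).

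[9] F. Liu, P. Tsiotras, Optimal covariance steering for continuous-time linear stochastic systems with multiplicative noise, arXiv:2206.11735 (2022).

[10] Q. Lü, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975 (2026).

[11] S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994), 274–284.

[12] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[13] T. I. Seidman, How violent are fast controls?, *Math. Control Signals Systems* 1 (1988), 89–95.

[14] J. Sun, L. Yuan, X. Zuo, Exact controllability of backward-structured mean-field SDEs: Hautus criteria and initial-time dichotomy, arXiv:2609.23072 (2026).

[15] Z. Yu, Controllability Gramian and Kalman rank condition for mean-field control systems, *ESAIM Control Optim. Calc. Var.* 27 (2021).
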